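# Approximating Fixed Points of Contractions Without Knowing the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a function that maps a convex body in $R^n$ into itself and is contractive, with a known factor $q<1$, in a norm that is not known. Simple iteration needs no knowledge of the norm and uses about $\frac1{1-q}\ln\frac1\varepsilon$ function evaluations. Ellipsoid algorithms and their successors are exponentially faster as $q\to1$, but each of them is built for a given norm.

We present a deterministic inscribed ellipsoid algorithm that uses no information about the norm and needs at most
$$\exp\Big(C_n\sqrt{\ln\tfrac{2}{1-q}}\Big)\,\ln\tfrac1\varepsilon,\qquad C_n=\mathrm O\big(n^3\sqrt{\ln 2n}\big),$$
function evaluations. In every fixed dimension this is $(1-q)^{-o(1)}\ln\frac1\varepsilon$. The error is at most $\varepsilon$ times the diameter of the body, simultaneously in all norms in which the function is $q$-contractive. With a power of $\ln\frac1\varepsilon$ depending on $n$, the bound extends to functions that reduce an unknown convex Lyapunov function by the factor $q$. We count only function evaluations and do not bound the arithmetic cost.

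**Key words:** Fixed points, unknown norm, convex Lyapunov function, inscribed ellipsoid algorithm, information complexity.

## 1 Introduction

Let $X\subset R^n$ be a convex body, that is, a compact convex set with nonempty interior. Let $0<q<1$ and $\kappa=1/(1-q)$. We consider functions $f:X\to X$ such that
$$\|f(x)-f(y)\|\le q\|x-y\|\qquad\text{for all }x,y\in X \tag{1.1}$$
in *some* norm. An algorithm knows $X$, $q$ and $\varepsilon\in(0,\frac12]$, and may evaluate $f$. It has no access to the norm. It must return $x_\varepsilon\in X$ with
$$\|x_\varepsilon-x^*\|\le\varepsilon\max_{x\in X}\|x-x^*\|, \tag{1.2}$$
where $x^*$ is the fixed point of $f$.

The norm in (1.1) is often supplied only by an existence theorem. For example, a continuously differentiable $f$ satisfies (1.1) in some norm whenever its Jacobians have joint spectral radius less than $q$ [14]. This causes no difficulty for the simple iteration $x_{j+1}=f(x_j)$, which achieves (1.2) after
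$$\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/q)}\right\rceil\le\left\lceil\kappa\ln\tfrac1\varepsilon\right\rceil \tag{1.3}$$
evaluations. When $n$ exceeds this number, simple iteration is essentially optimal even for the Euclidean norm [12].

For moderate $n$ and $q$ close to 1, much faster algorithms exist if the norm is given. In the Euclidean case, Sikorski, Tsay and Woźniakowski [16] obtained a bound logarithmic in $\kappa$. Huang and Sikorski [10] combined inscribed ellipsoids [17] with dimensional reduction and obtained $\mathrm O(n^2\ln(n\kappa/\varepsilon))$. Huang, Khachiyan and Sikorski [9] improved this to $\mathrm O(n\ln(\kappa/\varepsilon))$; see [6] for nearly matching lower bounds at high accuracy. Bounds polynomial in $n$ and $\ln(\kappa/\varepsilon)$ are now known for the maximum norm [3] and for all $l_p$ norms [7], and polynomial running times are obtained in [5, 18]. These algorithms use the norm to decide which points an evaluation excludes.

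The known methods that do not use the norm are slower by an exponential. Besides (1.3), Halpern's iteration reaches residual $\varepsilon$ for a nonexpansive function in $\mathrm O(1/\varepsilon)$ evaluations [15]. General methods for Lipschitz functions need order $\varepsilon^{-(n-1)}$ evaluations [2, 8]. For $n\ge2$ we know of no earlier bound for problem (1.1)–(1.2) that is smaller than a power of $\kappa$.

It is therefore natural to ask whether small dimension alone is enough to improve on simple iteration, or whether the norm must also be known. We show that small dimension is enough. Put
$$A(n,q)=\exp\Big(Cn^3\sqrt{\ln(2n)\,\ln(2\kappa)}\Big), \tag{1.4}$$
where $C$ is a sufficiently large absolute constant. For fixed $n$, this grows more slowly than every positive power of $\kappa$.

**Theorem 1.1** *There is a deterministic algorithm which, given $X$, $q$ and $\varepsilon$, evaluates $f:X\to X$ at most $A(n,q)\ln(1/\varepsilon)$ times and returns a point satisfying (1.2) in every norm for which (1.1) holds.*

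The norm need not be smooth or strictly convex, and its distance from the Euclidean norm does not enter the bound. In fact, convexity is the essential property.

**Theorem 1.2** *There is a deterministic algorithm which, given $X$, $q$ and $\varepsilon$, evaluates an arbitrary function $f:X\to X$ at most $A(n,q)\,(\log_2\frac2\varepsilon)^{Cn^3}$ times and returns $x_\varepsilon\in X$ such that*
$$\phi(x_\varepsilon)\le\varepsilon\max_X\phi$$
*for every continuous convex $\phi:X\to[0,\infty)$ with $\phi(f(x))\le q\,\phi(x)$ on $X$.*

**Corollary 1.1** *For fixed $n$, one can use $\exp(\mathrm O(\sqrt{\ln(1/\varepsilon)}))$ evaluations of $f:X\to X$ to find $x\in X$ with $\|f(x)-x\|\le\varepsilon\,\mathrm{diam}\,X$ in every norm in which $f$ is nonexpansive. The diameter is measured in the same norm.*

Like the algorithm of [10], ours combines inscribed ellipsoids with dimensional reduction. Here, however, the ellipsoids are inscribed in a set that grows as information is gathered. Our starting observation is that mixtures of hypotheses consistent with the data are again consistent, and that a mixture can be refuted by an evaluation at its minimizer. An observation of this kind is used for a known $l_p$ norm in [18]. The new difficulty is that our hypotheses form an infinite-dimensional set.

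Section 2 collects the facts from convex analysis that we need. Section 3 describes the algorithm. Section 4 proves the three statements above and lists open problems.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $B$ for the closed Euclidean unit ball. For a continuous function $\phi$ on $X$ and a compact set $E\subset X$, we put
$$\bar\phi=\phi-\min_X\phi,\qquad \mathrm{osc}_E\,\phi=\max_E\phi-\min_E\phi .$$
The separation, Helly and minimax theorems used below can be found in [13].

### 2.1 Inscribed ellipsoids

For an ellipsoid $E$, let $tE$ be its dilation by the factor $t$ about its center. John's theorem [11] states that the ellipsoid $E$ of maximal volume in a convex body $W$ satisfies $W\subset nE$. In particular, if $W$ contains a ball of radius $r$, then $E$ contains a ball of radius $r/n$.

**Lemma 2.1** *Let a convex set $W$ contain an ellipsoid $E$, and let $W\not\subset tE$. Then $W$ contains an ellipsoid of volume at least $\frac{t}{12n}\mathrm{Vol}(E)$.*

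*Proof.* Assume $E=B$. Take $y\in W$ with $|y|>t$, and put $a=1/(n+1)$. The subset $(1-a)B+a[0,y]$ of $W$ contains an ellipsoid with $n-1$ semi-axes equal to $1-a$ and one semi-axis at least $at/2$. We have $(1-a)^{n-1}\ge1/3$ and $at/2\ge t/(4n)$. ∎

### 2.2 An averaging lemma

Helly's theorem states that if a family of compact convex sets in $R^n$ has empty intersection, then so does a subfamily of at most $n+1$ sets. We need a crude quantitative consequence, in the spirit of [1].

**Lemma 2.2** *Let $\mathcal G$ be a nonempty family of nonnegative continuous convex functions on a compact convex set $Y\subset R^n$, and let $E$ be an ellipsoid. Suppose that some $z\in Y$ has $g(z)\le\frac12$ for all $g\in\mathcal G$, and that*
$$\{x\in Y:\ g(x)\le1\ \text{ for all } g\in\mathcal G\}\subset tE .$$
*Then an average $g_0$ of at most $4n^2$ members of $\mathcal G$, with repetitions allowed, satisfies $\{x\in Y: g_0(x)\le5\}\subset124n^3tE$.*

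*Proof.* Assume $E=B$. For each of the $2n$ half spaces $\pm x_j\ge2t$, Helly's theorem gives $n+1$ members of $\mathcal G$ that are not simultaneously at most 1 anywhere in that half space. Let $g_0$ be the average of these $r=2n(n+1)$ functions.

If $g_0(x)\le5$, each of them is at most $5r$ at $x$, and hence at most 1 at $x'=z+(x-z)/(10r)$. Thus $|x'|\le2t\sqrt n$. Since $|z|\le t$, we get $|x|\le t+10r(2\sqrt n+1)t\le124n^3t$. ∎

### 2.3 Affine families of convex functions

Suppose that $\theta+\langle u,\chi\rangle$ is continuous and convex on $X$ for all $|u|\le r$, where $\chi$ is vector valued. Then $\theta+r|\chi|$ is convex, and the minimax theorem gives
$$\min_X\big(\theta+r|\chi|\big)=\max_{|u|\le r}\ \min_X\big(\theta+\langle u,\chi\rangle\big). \tag{2.1}$$

**Lemma 2.3** *Let $\psi:X\to R^k$ with $k\le n+1$, and let $\Phi+\langle w,\psi\rangle$ be continuous and convex for all $|w|\le1$. Then there is an affine map $\ell$ with $|\psi-\ell|\le2n\bar\Phi$ on $X$.*

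*Proof.* For each coordinate $j$, the concave function $\psi_j-\bar\Phi$ lies below the convex function $\psi_j+\bar\Phi$. By the separation theorem, an affine function $\ell_j$ lies between them. Finally, $\sqrt k\le2n$. ∎

## 3 Norm-Free Inscribed Ellipsoid Algorithm

Let $\mathcal C$ be the set of continuous convex functions $\phi:X\to[0,1]$. Let $\mathcal C_0$ consist of those $\phi\in\mathcal C$ for which
$$\phi(c+t(x-c))\le t\phi(x)+(t-1)\phi(c) \tag{3.1}$$
whenever $t\ge1$ and the three arguments lie in $X$. By the triangle inequality, the distance to a point in any norm satisfies (3.1). We use $\mathcal C_0$ for Theorem 1.1 and $\mathcal C$ for Theorem 1.2.

At any moment, $\mathcal F$ denotes the set of functions $\phi$ in the chosen class such that
$$\phi(f(x))\le q\,\phi(x)\qquad\text{at every point $x$ evaluated so far.} \tag{3.2}$$
The set $\mathcal F$ is convex, contains 0, and can only shrink. It is determined by the data, so the algorithm may base its decisions on it.

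The idea is as follows. A member of $\mathcal F$ with a positive minimum is removed by one evaluation close enough to its minimizer. Once all members have small minima, they have a common approximate zero. There are too many minimizers to visit one at a time. However, if two members have different minimizers, their mixtures have a curve of minimizers, and one evaluation anywhere on this curve removes a member of the pair. Two different curves give a surface in the same way, and so on, up to dimension $n$.

We therefore remove the $(k+1)$-parameter families from a region first. The remaining $k$-parameter families then pass close to one point, and we magnify the picture around that point. Their level sets may have very different shapes, and inscribed ellipsoids sort these shapes into $\mathrm O(n)$ groups.

**Parameters.** Let $K$ be the least integer such that
$$K\ge10^6n^6,\qquad \ln K\ge2\sqrt{\ln(160n^3)\,\ln\kappa}, \tag{3.3}$$
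and, for the class $\mathcal C$ only, $K\ge2\log_2(1/\varepsilon)$. Let $d=\lceil2\ln\kappa/\ln K\rceil$. Then (3.3) gives $(160n^3)^d\le K$. For $0\le i\le d$ put
$$R_i=K^8(160n^3)^{-i},\qquad h_i=\frac{(K/2)^i}{16n}.$$
Thus $R_i\ge K^7$ and $h_d\ge K^{d/2}\ge\kappa$. We use the first inequality in (3.3) without comment to absorb factors depending on $n$.

Let $\mathcal E$ be the set of ellipsoids $c+AB$, with $A$ invertible, for which all entries of $c$ and $A$ are multiples of $K^{-35}$ in $[-K^7,K^7]$. It has at most $K^{43n(n+1)}$ elements.

**Cells and witnesses.** A *cell* is a pair $(E,\tau)$, where $E$ is an ellipsoid and $\tau>0$. Let $c$ be the center of $E$, and let $0\le k\le n+1$ and $0\le i\le d$. A *$(k,i)$-witness* for the cell is a pair $\Phi:X\to R$, $\psi:X\to R^k$ with the following properties.

- **(W1)** $\Phi+\langle w,\psi\rangle\in\mathcal F$ for all $|w|\le1$.
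- **(W2)** $E\subset X$, and $\bar\Phi\le\tau$ on $E$.
- **(W3)** $\mathrm{osc}_E\langle w,\psi\rangle\ge R_i\tau$ for all $|w|=1$.
- **(W4)** If $x\in X$, $\bar\Phi(x)\le2\tau$ and $|\psi(x)-\psi(c)|\le6n\tau$, then $x\in KE$.
- **(W5)** $\min_X\Phi\ge h_i\tau$.

We call $k$ the *rank*. For $k=0$ we have $\psi=0$, and (W3) is void. Only (W1) depends on the data, so witnesses can disappear but never appear.

To *normalize* a cell, we make an affine change of variables taking $E$ to $B$ and divide all function values by $\tau$. The cell becomes $(B,1)$. We keep the names $X$ and $\mathcal F$ after normalization.

The following recursive procedure removes all witnesses of a given type.

**Procedure CLEAR$(k,i,E,\tau)$:**

**Step 1** If the cell has no $(k,i)$-witness, return. Otherwise, if $i=d$, evaluate $f$ at the center of $E$ and return.

**Step 2** Normalize the cell. For each $E''\in\mathcal E$, call CLEAR$(k+1,0,E'',K^{-26})$.

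**Step 3** If no $(k,i)$-witness for $(B,1)$ remains, return. Otherwise fix a projection $P$, and a function $\Phi'$ for each remaining witness, as in Proposition 3.1 below.

**Step 4** While $(B,1)$ has a $(k,i)$-witness, form
$$W=\{x\in X:\ |Px|\le1,\ \ \bar\Phi'(x)\le1/K\ \text{ for all remaining witnesses}\}, \tag{3.4}$$
find the ellipsoid $E'$ of maximal volume in $W$, and call CLEAR$(k,i+1,E',1/K)$.

Lemma 4.2 shows that there are no witnesses of rank $n+1$, so the rank never exceeds $n+1$.

For the main algorithm, put $U=\sup_{\phi\in\mathcal F}\phi$. This function is convex and lower semicontinuous, and it can only decrease with time.

**Algorithm NIE:**

**Step 0** Let $\tau=2$.

**Step 1** If $\tau\le2\varepsilon$, return a minimizer of $U$.

**Step 2** If $\min_XU\le\tau/4$, halve $\tau$ and go to Step 1.

**Step 3** Find the ellipsoid $E$ of maximal volume in $\{U\le\tau\}$. Call CLEAR$(0,0,E,\tau)$ and go to Step 2.

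Throughout Algorithm NIE we have
$$\min_XU\le\tau/2 . \tag{3.5}$$
Since $U\le1$, it follows that $\{U\le\tau\}$ has nonempty interior.

**Dimensional reduction (Step 3 of CLEAR).** This step rests on the following statement, proved in Section 4.2.

**Proposition 3.1** *Suppose that a call of CLEAR made during Algorithm NIE reaches Step 3 with a witness remaining, and that none of the cells in its Step 2 has a $(k+1,0)$-witness. Then there are an orthogonal projection $P$ and a point $z\in X$ with $Pz=0$ having the following property. For every remaining witness $(\Phi,\psi)$ there is a function $\Phi'=\Phi+\langle w,\psi\rangle$ with $|w|\le\frac12$ such that:*

*(a) $\bar\Phi'(z)\le1/(2K)$, and $\bar\Phi'\le5$ on $B$;*

*(b) if $\bar\Phi'(x)\le1$ and $|Px|\le1$, then $|x|\le16K$;*

*(c) if $x$ is as in (b), $\bar\Phi'(y)\le1$ and $|\psi(y)-\psi(x)|\le1$, then $|Py|\le2$.*

## 4 Complexity analysis

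In Sections 4.1–4.3 we work with a normalized cell $(B,1)$, where $B\subset X$.

### 4.1 Producing a witness of higher rank

The minimum of an affine family is a concave function of the parameter. We show that a pronounced interior maximum of this function produces a witness for one of the cells in Step 2. The first step, touching by a paraboloid, is a classical device; compare Jensen's lemma in [4].

**Lemma 4.1** *Let $1\le j\le n+1$. Let $D\subset R^j$ be a convex body on which $|w|\le2$, and let $D^+$ be its closed $\frac14$-neighborhood. Let $\theta_w=\theta+\langle w,\chi\rangle$, and suppose that $\theta_w+a(w)\in\mathcal F$ for all $w\in D^+$, where $a$ is a real affine function. Put $m(w)=\min_X\theta_w$ and $M=\max_Dm$. Assume that:*

*(i) $m\le M-K^{-7}$ on the boundary of $D$;*

*(ii) $\theta_w\le M+K^7$ on $B$, for all $w\in D^+$;*

*(iii) if $\theta_w(x)\le M+1$ for all $w\in D$, then $|x|\le K^7$.*

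*Then, for some $E''\in\mathcal E$, the cell $(E'',K^{-26})$ has a $(j,0)$-witness.*

*Proof.* We may assume $M=0$. Put $\gamma=K^{-8}$, $\rho=K^{-17}$ and $\tau=\rho^2/\gamma=K^{-26}$.

Let $w_0$ maximize $m(w)+\gamma|w|^2$ over $D^+$. Then $m(w_0)\ge-9\gamma>-K^{-7}$. By (i) and concavity, $m\le-K^{-7}$ outside $D$, so $w_0\in D$. With $p=-2\gamma w_0$ we have $|p|\le4\gamma$ and
$$m(w_0+u)\le m(w_0)+\langle p,u\rangle-\gamma|u|^2\qquad\text{for }|u|\le\tfrac14 .$$
Define $\Phi=\theta_{w_0}+a(w_0)$ and $\psi=(\chi+\nabla a)/4$. Then (W1) holds. By (2.1), for each $y\in R^j$ there is $x_y\in X$ with
$$\bar\Phi(x_y)+\tfrac14|\chi(x_y)-p-y|\ \le\ \max_u\big(-\gamma|u|^2-\langle u,y\rangle\big)\ =\ \frac{|y|^2}{4\gamma}. \tag{4.1}$$

*Choice of the ellipsoid.* Consider the convex function and convex set
$$\Psi=\bar\Phi+\tfrac14|\chi-p|,\qquad Y=\{x\in X:\ \bar\Phi(x)\le\tau,\ \Psi(x)\le\rho\}.$$
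By (4.1), $\Psi(x_0)=0$. Also, for $|y|\le\rho$ we have $x_y\in Y$ and $|\chi(x_y)-p-y|\le\tau$.

For $x\in Y$ and $w\in D$,
$$\theta_w(x)=\theta_{w_0}(x)+\langle w-w_0,\chi(x)\rangle\le\tau+4(4\rho+4\gamma)\le1 .$$
Hence $Y\subset K^7B$ by (iii). By (ii), on $B$ we have
$$\Psi=\max_{|u|\le1/4}\big(\theta_{w_0+u}-m(w_0)-\langle u,p\rangle\big)\le K^8 .$$
Hence $Y$ contains the ball $x_0+K^{-34}(B-x_0)$.

Let $c_0+A_0B$ be the maximal ellipsoid in $Y$. Its semi-axes are at least $K^{-34}/n$. Round the entries of $c_0$ and $A_0/2$ to multiples of $K^{-35}$, and let $E''\in\mathcal E$ be the resulting ellipsoid. In coordinates where $c_0+A_0B$ is the unit ball, the center of $E''$ is within $1/8$ of the origin and its matrix is within $1/8$ of $I/2$. John's theorem now gives
$$E''\subset Y\subset3nE''.$$
In particular, (W2) holds.

*Condition (W3).* Let $|w|=1$. The points $x_{\pm\rho w}$ show that $\mathrm{osc}_Y\langle w,\psi\rangle\ge(\rho-\tau)/2$. By Lemma 2.3, $\psi$ is within $2n\tau$ of an affine map on $Y$. Therefore
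$$\mathrm{osc}_{E''}\langle w,\psi\rangle\ge\frac{(\rho-\tau)/2-4n\tau}{3n}-4n\tau\ge\frac{\rho}{12n}\ge K^8\tau .$$

*Condition (W4).* Suppose $x$ satisfies its hypotheses. The center of $E''$ lies in $Y$, so $\Psi(x)\le2\tau+\rho+6n\tau\le2\rho$. Thus $(x+x_0)/2\in Y$, and $x\in9nE''\subset KE''$.

*Condition (W5).* Members of $\mathcal F$ are nonnegative, so (W1) gives $\Phi\ge|\psi|$. By (W3), $\max_{E''}\Phi\ge K^8\tau/2$. By (W2), $\min_X\Phi\ge\tau\ge h_0\tau$. ∎

### 4.2 Dimensional reduction

In this section, "witness" means a $(k,i)$-witness for $(B,1)$. We first show that $\psi$ acts almost like a projection.

**Lemma 4.2** *If $(\Phi,\psi)$ is a witness, then $k\le n$. Moreover, there are an orthogonal projection $Q$ of rank $k$ and a map $\sigma=A\psi+a$ with values in the range of $Q$, where $a$ is a constant vector and $A$ is a matrix with $|A|\le4K^{-7}$, such that for $x\in X$*
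$$|\sigma(x)-Qx|\le8nK^{-7}\bar\Phi(x),\qquad |x|\le(K+1)\big(1+\bar\Phi(x)+|Qx|\big). \tag{4.2}$$

*Proof.* Take $\ell(x)=Lx+\ell(0)$ from Lemma 2.3. By (W2) and (W3), $2|L^Tw|\ge K^7-4n$ for $|w|=1$. So $L$ has rank $k$, and its pseudoinverse $A$ has norm at most $4K^{-7}$. Put $Q=AL$ and $\sigma=A(\psi-\ell(0))$. The first inequality follows.

For the second, let $\omega=1+\bar\Phi(x)+|Qx|$. The point $x'=(x-Qx)/\omega$ is a convex combination of $x$, with weight $1/\omega$, and a point of $B$. So $x'\in X$ and $\bar\Phi(x')\le2$. Since $Lx'=0$, we have $|\psi(x')-\psi(0)|\le2n(2+1)=6n$. By (W4), $|x'|\le K$, which gives the claim. ∎

We also need a very weak upper bound on witnesses outside $B$. This is the only place where the classes $\mathcal C$ and $\mathcal C_0$ are treated differently.

**Lemma 4.3** *In every call of CLEAR made during Algorithm NIE, each witness satisfies $\bar\Phi\le2^KK^{-2}$ on $X\cap K^2B$ after normalization.*

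*Proof.* We use the original units. Let $(E,\tau)$ be the cell, and let $\tau_0$ be the current level in Algorithm NIE. The form of the recursion gives $\tau_0/N\le\tau\le\tau_0$, where $N=K^{(n+1)(d+26)}$. From $n+1\le K^{1/6}/5$ and $d\le\frac17\log_2K$ we get
$$\log_2(4K^4N)\le K^{1/6}(\log_2K)^2\le K/2 .$$

For the class $\mathcal C$ we have $\Phi\le1$ and $\tau_0\ge\varepsilon\ge2^{-K/2}$. So $\Phi/\tau\le2^{K/2}N$.

For the class $\mathcal C_0$, (3.5) and (W2) give $\Phi\le2\tau_0$ on $E$. By (3.1), $\Phi/\tau\le4K^2N$ on $X\cap K^2E$. Both bounds are at most $2^KK^{-2}$. ∎

For the rest of Section 4.2 we assume the hypotheses of Proposition 3.1. Thus no family satisfies the assumptions of Lemma 4.1 with $j=k+1$.

**Lemma 4.4** *The projections of any two witnesses satisfy $|Q_1-Q_2|\le K^{-6}$.*

*Proof.* Let $V_1,V_2$ be their ranges. These have equal dimension. So, if the claim fails, some unit vector $e\in V_2$ has distance more than $K^{-6}$ from $V_1$.

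Let $D$ be the unit ball of $V_1\times R$, and let $b=12K^6$. For $w=(v,t)$ put
$$\theta_w=\tfrac12(\bar\Phi_1+\bar\Phi_2)+b\langle v,\sigma_1\rangle+bt\langle e,\sigma_2\rangle .$$
Since $2b\cdot\frac54\cdot4K^{-7}\le1$, for $w\in D^+$ this is an average of two members of $\mathcal F$, up to a constant that is affine in $w$. Also $0\le m(0)\le M\le\max_D\theta_w(0)\le2$.

If $|w|=1$, then $|v+te|\ge K^{-6}/3$, as one sees by treating $|t|\ge\frac13$ and $|t|<\frac13$ separately. At $x=-(v+te)/|v+te|$, (4.2) gives
$$\theta_w(x)\le1-4+16nbK^{-7}\le-2 .$$
This proves (i). For $w\in D^+$ we have $\theta_w\le1+5b$ on $B$, which proves (ii).

If $\theta_w(x)\le3$ for all $w\in D$, then $\frac12\bar\Phi_1(x)+b|\sigma_1(x)|\le3$. So $\bar\Phi_1(x)\le6$ and $|Q_1x|\le1$, whence $|x|\le8(K+1)$. This proves (iii), and we have a contradiction. ∎

Let $P$ be the projection of one witness, and let $V$ be its range. For every witness put $\pi=P\sigma$, and let $\eta=K^{-4}$. By (4.2) and Lemma 4.4,
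$$|x|\le2K\big(1+\bar\Phi(x)+|Px|\big),\qquad |\pi(x)-Px|\le\eta\big(1+\bar\Phi(x)+|Px|\big). \tag{4.3}$$

We now pass to the $(n-k)$-dimensional section $X_0=\{x\in X: Px=0\}$. Write $\theta^\circ=\min_{X_0}\theta$.

**Lemma 4.5** *Let $\theta=\sum_l a_l\bar\Phi_l$ be a finite combination of witnesses with $a_l\ge0$, $\sum_la_l\le1$ and $a_1\ge1/(4n)$. Then*
$$\Big|\min_X\big(\theta+3|\pi_1|\big)-\theta^\circ\Big|\le15n\eta .$$

*Proof.* We have $\theta\ge0$ on $X$ and $\theta\le1$ on $B$, so $\theta^\circ\le1$. For $x\in X$, the point $(x-Px)/(1+|Px|)$ lies in $X_0$. It is a convex combination of $x$, with weight $1/(1+|Px|)$, and a point of $B$. Therefore $\theta^\circ\le\theta(x)+|Px|$.

If $\theta(x)\le1$, then $\bar\Phi_1(x)\le4n$, and (4.3) gives $3|\pi_1(x)|\ge|Px|-15n\eta$. If $\theta(x)>1$, then $\theta(x)>\theta^\circ$. This proves the lower bound. For the upper bound, (4.3) gives $3|\pi_1|\le15n\eta$ at a minimizer of $\theta$ on $X_0$. ∎

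**Lemma 4.6** *There is $z\in X_0$ such that $\bar\Phi(z)\le\bar\Phi^\circ+1/(4K)$ for every witness.*

*Proof.* Suppose not. By Helly's theorem there are $r\le n+1$ witnesses with
$$(\bar\Phi_1+\dots+\bar\Phi_r)^\circ>\bar\Phi_1^\circ+\dots+\bar\Phi_r^\circ+\frac1{4K}.$$
Add them one at a time. At some addition, the minimum of the sum exceeds the sum of the two minima by at least $1/(4nK)$. Dividing by $4n$, we obtain functions $F$ and $G$ with
$$(F+G)^\circ\ge F^\circ+G^\circ+\delta,\qquad\delta=\frac1{16n^2K}.$$
Each of $F,G$ is $1/(4n)$ times a sum of between 1 and $n$ functions $\bar\Phi_l$.

*Locating the concavity.* For $t\ge0$, let $x_t$ minimize $F+tG$ on $X_0$, and let $\mu(t)=(F+tG)^\circ$. Exchanging $F$ and $G$ if necessary, we may assume $F(x_1)\ge F^\circ+\delta/2$. Renumber the witnesses so that $\bar\Phi_1$ occurs in $F$.

Since $F(x_0)\le F(0)\le\frac14$, we have $\bar\Phi_1(x_0)\le n$. So $|x_0|\le K^2$ by (4.3). For $t=2^{-K}$, Lemma 4.3 gives
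$$F(x_t)\le F^\circ+tG(x_0)\le F^\circ+\delta/4 .$$
Hence some $s\in\{2^{-1},\dots,2^{-K}\}$ has $F(x_{2s})-F(x_s)\ge\delta/(4K)$. The optimality of $x_{2s}$ then gives $2s\,(G(x_s)-G(x_{2s}))\ge\delta/(4K)$. The definition and concavity of $\mu$ yield
$$\mu(\tfrac s2)\le\mu(s)-\tfrac s2G(x_s),\qquad \mu(\tfrac{5s}2)\le\mu(2s)+\tfrac s2G(x_{2s}),\qquad 2\mu(\tfrac{3s}2)\ge\mu(s)+\mu(2s).$$
Let $\lambda$ be the affine function with $\lambda(-1)=\mu(s/2)$ and $\lambda(1)=\mu(5s/2)$. Both values lie in $[0,1]$. The preceding inequalities give
$$\mu(3s/2)-\lambda(0)\ge\frac{\delta}{32K}\ge2K^{-3}. \tag{4.4}$$

*Applying Lemma 4.1.* Let $D=\{v\in V:|v|\le1\}\times[-1,1]$. For $w=(v,t)$ put
$$\theta_w=F+(\tfrac32+t)sG+3\langle v,\pi_1\rangle-\lambda(t).$$
For $w\in D^+$, the weights of the witnesses are positive and sum to at most 1. The term with $\pi_1$ is absorbed by the first witness, since $4n\cdot3\cdot\frac54\cdot4K^{-7}\le1$. As $\mathcal F$ is convex and contains 0, the membership assumption of Lemma 4.1 holds.

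By (2.1) and Lemma 4.5, $\max_{|v|\le1}m(v,t)$ differs from $\mu((\frac32+t)s)-\lambda(t)$ by at most $15n\eta$. Thus $M\ge2K^{-3}-15n\eta$ by (4.4), while $m\le15n\eta$ on the faces $t=\pm1$. On the rest of the boundary $|v|=1$, and
$$m(w)\le\theta_w(-v)\le1-3+9\eta<0 .$$
Since $30n\eta\le K^{-3}$, this proves (i). For $w\in D^+$ we have $\theta_w\le10$ on $B$, which proves (ii).

Finally, $M\le\max_D\theta_w(0)\le2$. If $\theta_w(x)\le3$ for all $w\in D$, then $F(x)+3|\pi_1(x)|\le4$. So $\bar\Phi_1(x)\le16n$, and (4.3) gives $|Px|\le2$ and $|x|\le K^2$. This proves (iii), and we have a contradiction. ∎

*Proof of Proposition 3.1.* Take $P$ and $z$ as above, and fix a witness. Put $\nu=\min_X(\bar\Phi+3|\pi|)$. By Lemma 4.5, $|\nu-\bar\Phi^\circ|\le15n\eta$, so $-15n\eta\le\nu\le1.1$.

By (2.1), there is $v\in V$ with $|v|\le3$ and $\min_X(\bar\Phi+\langle v,\pi\rangle)=\nu$. Let $w=A^Tv$, with $A$ from Lemma 4.2, and let $\Phi'=\Phi+\langle w,\psi\rangle$. Then $|w|\le12K^{-7}$ and
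$$\bar\Phi'=\bar\Phi+\langle v,\pi\rangle-\nu . \tag{4.5}$$

(a) We have $\bar\Phi(z)\le2$, so $|\pi(z)|\le3\eta$. Thus $\bar\Phi'(z)\le1/(4K)+9\eta+15n\eta\le1/(2K)$. On $B$ we have $\bar\Phi'\le1+3(1+3\eta)+15n\eta\le5$.

(b) By (4.3) and (4.5), $\bar\Phi(x)\le2.1+3\big(1+\eta(2+\bar\Phi(x))\big)$. So $\bar\Phi(x)\le6$, and $|x|\le16K$ by (4.3).

(c) We have $|\pi(y)|\le|\pi(x)|+4K^{-7}\le\frac32$. Then (4.5) gives $\bar\Phi(y)\le7$, and (4.3) gives $|Py|\le2$. ∎

### 4.3 Cost of clearing a cell

**Proposition 4.1** *Every call CLEAR$(k,i,E,\tau)$ made during Algorithm NIE terminates and leaves its cell without a $(k,i)$-witness. Its loop in Step 4 runs at most $13n$ times.*

*Proof.* We use downward induction on $k$ and, for fixed $k$, on $i$. For $k=n+1$ there is no witness, by Lemma 4.2.

Let $i=d$. If a witness survived the evaluation at the center $c$, then
$$\min\Phi\le\Phi(f(c))\le q\,\Phi(c)\le q(\min\Phi+\tau).$$
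This gives $\min\Phi<\kappa\tau$, contrary to (W5).

Now let $k\le n$ and $i<d$. By induction, Step 2 clears its cells, so Proposition 3.1 applies if a witness remains. The set $W$ in (3.4) can only grow. By (a) and (b),
$$z+\frac{B-z}{10K}\ \subset\ W\ \subset\ 16K\,B . \tag{4.6}$$

Consider one pass of the loop. Let $E'$ be its ellipsoid, with center $c'$. Suppose that a witness remains after this pass, and let $W^+$ be the new set (3.4). We claim that
$$W^+\not\subset\sqrt K\,E'. \tag{4.7}$$

Suppose otherwise. Apply Lemma 2.2 on $Y=\{x\in X:|Px|\le1\}$ to the functions $K\bar\Phi'$ of the remaining witnesses. We obtain $r\le4n^2$ witnesses such that $g_0=\frac Kr\sum_l\bar\Phi'_l$ satisfies
$$\{x\in Y:\ g_0(x)\le5\}\subset124n^3\sqrt K\,E'. \tag{4.8}$$
Put
$$\Theta=\frac1r\sum_l\Phi'_l,\qquad \xi=\frac{\psi_1}{2r}.$$
We show that $(\Theta,\xi)$ is a $(k,i+1)$-witness for $(E',1/K)$. By induction that cell has just been cleared, so this will prove (4.7).

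*(W1).* This holds because $\Phi'_1+\langle w,\psi_1/2\rangle\in\mathcal F$ for $|w|\le1$, and $\mathcal F$ is convex.

*(W2).* We have $\bar\Theta\le g_0/K$, and $g_0\le1$ on $E'\subset W^+$.

*(W3).* Lemma 2.3, applied to $(\Phi_1',\psi_1/2)$, gives an affine map $\ell$ with $|\psi_1-\ell|\le4n\bar\Phi_1'$. This error is at most $20n$ on $B$ and at most $4n/K$ on $E'$. By (4.6), $E'$ contains a ball of radius $1/(10nK)$. So for $|w|=1$,
$$\mathrm{osc}_{E'}\langle w,\psi_1\rangle\ge\frac{R_i-40n}{10nK}-\frac{8n}K\ge\frac{R_i}{20nK}.$$
Dividing by $2r\le8n^2$ gives $\mathrm{osc}_{E'}\langle w,\xi\rangle\ge R_{i+1}/K$.

*(W4).* Let $\bar\Theta(y)\le2/K$ and $|\xi(y)-\xi(c')|\le6n/K$. Then $g_0(y)\le g_0(z)+2\le\frac52$, so $\bar\Phi_1'(y)\le1$. Also $|\psi_1(y)-\psi_1(c')|\le1$. Part (c), with $x=c'$, gives $|Py|\le2$. Hence $(y+z)/2$ belongs to the left side of (4.8). Since $z\in\sqrt KE'$, we get $y\in250n^3\sqrt KE'\subset KE'$.

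*(W5).* Write $\Phi_l'=\Phi_l+\langle w_l,\psi_l\rangle$. The function $\Phi_l+2\langle w_l,\psi_l\rangle$ lies in $\mathcal F$ and so is nonnegative. Hence $\Phi'_l\ge\Phi_l/2$, and $\min\Theta\ge h_i/2=h_{i+1}/K$.

This proves (4.7). By Lemma 2.1, the volumes of successive ellipsoids $E'$ grow by a factor of at least $\sqrt K/(12n)\ge K^{1/4}$. By (4.6), their total growth is at most $(160K^2)^n\le K^{3n}$. Therefore the loop ends after at most $12n+1\le13n$ passes. ∎

Let $T(k,i)$ be the largest number of evaluations made by a call with parameters $k,i$. We have $T(n+1,i)=0$, $T(k,d)\le1$ and, for $i<d$,
$$T(k,i)\le K^{43n(n+1)}\,T(k+1,0)+13n\,T(k,i+1).$$
Since $(13n)^d\le K$, it follows that $T(k,0)\le K\big(1+K^{43n(n+1)}T(k+1,0)\big)$. Hence
$$T(0,0)\le K^{44n(n+1)^2}\le K^{176n^3}. \tag{4.9}$$

### 4.4 Total cost of the NIE algorithm

**Lemma 4.7** *After Step 3 of Algorithm NIE, either $\min U\le\tau/4$ or $\{U\le\tau\}\not\subset\sqrt KE$.*

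*Proof.* Suppose that both statements fail. The sets $\{\phi\le\tau/4\}$, $\phi\in\mathcal F$, then have empty intersection. By Helly's theorem, an average $\phi_0$ of $n+1$ members of $\mathcal F$ has $\min\phi_0\ge\tau/(8n)$.

By (3.5), Lemma 2.2 applies to the functions $\phi/\tau$. It gives $\phi_1\in\mathcal F$ with $\{\phi_1\le5\tau\}\subset KE$.

Let $\Phi=(\phi_0+\phi_1)/2$. Then $\Phi\le\tau$ on $E$, and $h_0\tau\le\min\Phi\le\tau/2$. If $\bar\Phi(x)\le2\tau$, then $\phi_1(x)\le5\tau$, so $x\in KE$. Thus $\Phi$ is a $(0,0)$-witness for $(E,\tau)$, contrary to Proposition 4.1. ∎

*Proof of Theorems 1.1 and 1.2.* The algorithm stops after $J=\lceil\log_2(1/\varepsilon)\rceil$ halvings of $\tau$. Let $v$ be the volume of the maximal ellipsoid in $\{U\le\tau\}$. Initially this set is $X$, so $v$ starts at its largest possible value. Evaluations never decrease $v$.

If $U(z)\le\tau/4$, then
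$$\{U\le\tau/2\}\supset z+\tfrac13\big(\{U\le\tau\}-z\big).$$
So a halving divides $v$ by at most $3^n$. By Lemmas 4.7 and 2.1, each execution of Step 3 either is followed by a halving or at least doubles $v$. Hence Step 3 is executed at most $J+nJ\log_23\le3nJ$ times. By (4.9), the total number of evaluations is at most
$$3n\,\lceil\log_2(1/\varepsilon)\rceil\,K^{176n^3}. \tag{4.10}$$
By (3.5), the returned point has $U(x_\varepsilon)\le\varepsilon$.

Under (1.1), the function $\|x-x^*\|/\max_{y\in X}\|y-x^*\|$ lies in $\mathcal C_0$ and always satisfies (3.2). It is therefore bounded by $U$, which gives (1.2). In Theorem 1.2 the same argument applies to $\phi/\max_X\phi\in\mathcal C$, the case $\phi=0$ being trivial.

It remains to estimate (4.10). Let $\kappa\ge2n$. For the class $\mathcal C_0$, (3.3) gives $\ln K=\mathrm O(\sqrt{\ln(2n)\ln\kappa})$. For the class $\mathcal C$, we add $\mathrm O(\ln\log_2\frac2\varepsilon)$ to this estimate. Both stated bounds follow.

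If $\kappa<2n$, we use simple iteration instead. It gives both error guarantees, and its cost (1.3) is within both bounds because $\ln\kappa\le\sqrt{\ln(2n)\ln(2\kappa)}$. ∎

*Proof of Corollary 1.1.* Fix $x_0\in X$ and let $\delta=\varepsilon/3$. The function $(1-\delta)f+\delta x_0$ maps $X$ into itself and is $(1-\delta)$-contractive in every norm in which $f$ is nonexpansive. Its fixed point $y$ satisfies $\|f(y)-y\|\le\delta\,\mathrm{diam}\,X$. Theorem 1.1 gives $x$ with $\|x-y\|\le\delta\,\mathrm{diam}\,X$, using $A(n,1-\delta)\ln(1/\delta)$ evaluations. Then
$$\|f(x)-x\|\le2\|x-y\|+\|f(y)-y\|\le\varepsilon\,\mathrm{diam}\,X .\qquad ∎$$

### 4.5 Conclusions

1. In no fixed dimension is simple iteration optimal as $q\to1$, even among algorithms that have no information about the norm. The factor $\kappa$ in (1.3) can be replaced by $\kappa^{o(1)}$, with the same dependence on $\varepsilon$.

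2. Theorem 1.2 assumes nothing about $f$ except the decrease of $\phi$. Consider any map of $X$ into itself that reduces the optimality gap of a continuous convex function by a known factor $q$. In fixed dimension, such a map can be accelerated as a black box, without access to values or subgradients of that function.

3. Our bound is not polynomial in $\ln\kappa$. We do not know whether $(\ln\kappa)^{\mathrm O_n(1)}\ln(1/\varepsilon)$ evaluations suffice. The main obstacle in our method is the branching over shapes in Step 4 of CLEAR.

4. The factor (1.4) is $\kappa^{o(1)}$ when $n^6\ln(2n)=o(\ln\kappa)$. It would be interesting to find the largest range of dimensions in which such an improvement is possible.

5. The results concern the number of function evaluations. The constants are large, and we have not given an efficient implementation of the tests on $\mathcal F$. Finding a practical algorithm with a comparable guarantee remains open.

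## References

[1] Bárány, I., Katchalski, M. and Pach, J., Quantitative Helly-type theorems, *Proc. Amer. Math. Soc.* 86, 109–114 (1982).

[2] Chen, X. and Deng, X., Matching algorithmic bounds for finding a Brouwer fixed point, *J. ACM* 55(3), Article 13 (2008).

[3] Chen, X., Li, Y. and Yannakakis, M., Computing a fixed point of contraction maps in polynomial queries, *J. ACM* 72(4), Article 25 (2025).

[4] Crandall, M.G., Ishii, H. and Lions, P.-L., User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* 27, 1–67 (1992).

[5] Daskalakis, C., Farina, G. and Zhang, B.H., Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863 (2026).

[6] Diakonikolas, J., Guzmán, C. and Martínez-Rubio, D., Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps, arXiv:2612.31196 (2026).

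[7] Haslebacher, S., Lill, J., Schnider, P. and Weber, S., Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089 (2025).

[8] Hirsch, M.D., Papadimitriou, C.H. and Vavasis, S.A., Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5, 379–416 (1989).

[9] Huang, Z., Khachiyan, L. and Sikorski, K., Approximating fixed points of weakly contracting mappings, *J. Complexity* 15, 200–213 (1999).

[10] Huang, Z. and Sikorski, K., An interior ellipsoid algorithm for fixed points, Technical Report UUCS-98-006, University of Utah, 1998.

[11] John, F., Extremum problems with inequalities as subsidiary conditions, In *Studies and Essays Presented to R. Courant*, 187–204, Interscience, 1948.

[12] Nemirovsky, A., On optimality of Krylov's information when solving linear operator equations, *J. Complexity* 7, 121–130 (1991).

[13] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, 1970.

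[14] Rota, G.-C. and Strang, G., A note on the joint spectral radius, *Indag. Math.* 22, 379–381 (1960).

[15] Sabach, S. and Shtern, S., A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* 27, 640–660 (2017).

[16] Sikorski, K., Tsay, C.W. and Woźniakowski, H., An ellipsoid algorithm for the computation of fixed points, *J. Complexity* 9, 181–200 (1993).

[17] Tarasov, S.P., Khachiyan, L.G. and Èrlikh, I.I., The method of inscribed ellipsoids, *Soviet Math. Dokl.* 37, 226–230 (1988).

[18] Polynomial-time fixed-point computation in every fixed $\ell_p$ norm, preprint, arXiv:2612.20066 (2026).
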